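\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Sk}{\mathit{Sk}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Goal}{\mathtt{Goal}}
\newcommand{\Sch}{\mathcal{S}}

\title{Separating Homomorphism-Closed PTime\\ from the Polynomial Core Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existential rules with a terminating chase express all decidable homomorphism-closed queries, but the chase may cost far more than the query. We show that this is unavoidable even for the core chase, which removes all redundant nulls after every round. There is a homomorphism-closed query, decidable in linear time, such that the core chase of every rule set expressing it builds instances of superpolynomial size. The same holds for the standard and the Datalog-first chase if all strategies count, and for a freely chosen strategy if each null depends on only $N^{o(1)}$ of the $N$ database constants. The reason is structural: if one of these chases is polynomial, then every accepted database of large girth receives a homomorphism from an accepted database that is almost as sparse as a tree. It follows that, on finite-template constraint satisfaction problems, the polynomial core chase has exactly the power of Datalog. No complexity-theoretic assumption is used.
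\end{abstract}

\section{Introduction}

A set of existential rules defines a Boolean query, namely the class of databases with which it entails a designated fact. Every such query is closed under homomorphisms, and the limits of the formalism are well understood. Arbitrary rule sets express all recursively enumerable homomorphism-closed queries \cite{RT15}. Bourgaux, Carral, Kr\"otzsch, Rudolph and Thomazo \cite{BCKRT21} showed that rule sets with a terminating chase express all decidable ones.

The latter theorem does not control the cost of the chase. Its rules enumerate all linear orders of the database, however easy the query is. Its authors leave open whether the chase variants are worst-case optimal, and expect that not all of them are. The basic case of their question is this:

\smallskip
\noindent\emph{Can every homomorphism-closed query in PTime be expressed by a rule set whose chase is polynomial?}
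\smallskip

For the Skolem chase the answer is no. Its terminating rule sets collapse to Datalog \cite{Mar09,ZZY15}, and Datalog misses homomorphism-closed PTime queries \cite{DK08}, even with an order \cite{RT16}. This argument does not extend to other variants, since the standard chase expresses PTime queries outside Datalog \cite{KMR19} and reaches far beyond PTime \cite{HK24}. The \emph{core chase} \cite{DNR08} is a particularly difficult case. It can delete any null that has become redundant, so a lower bound must defeat every way in which rules might make their own nulls redundant. We prove such a bound:

\smallskip
\noindent\emph{There is a homomorphism-closed query, decidable in linear time, that no rule set expresses with a polynomial core chase.}
\smallskip

The query asks whether the infinite binary tree maps into the database. Bodirsky and K\'ara \cite{BK10} showed that it is not in Datalog. It is defined by one monadic greatest fixpoint, it is an infinite conjunction of existential positive sentences with three variables, and it has monotone circuits of polynomial size. Our bound therefore cannot be derived from inexpressibility in finite-variable logic, from monotone circuit lower bounds, or from the recent separation of choiceless polynomial time from PTime \cite{OAI26}.

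We obtain it from a structure theorem for all rule sets with a polynomial core chase: whenever such a rule set accepts a database of large girth, it also accepts a nearly tree-like database that maps into it. The theorem also covers the standard and the Datalog-first chase with all strategies, and any single strategy whose nulls depend on subpolynomially many constants. It rules out linear equations and approximate graph colouring, and it yields a dichotomy for finite-template constraint satisfaction problems. We do not bound the size of the \emph{final} universal model for unrestricted strategies (see Section~\ref{sec:disc}).

Several ingredients are borrowed. Playing large girth against sparsity is familiar from lower bounds for Datalog and local consistency \cite{BK10,AD22}. Repairing a computation step by step against a random background follows Razborov \cite{Raz85} and Rossman \cite{Ros14}. We use predimensions and extension counts as in the theory of sparse random and generic structures \cite{SS88,Spe90,Hru93,BS96}, and the planting identity as in \cite{AC08}. What is new is an invariant that survives the arbitrary homomorphisms by which the core chase deletes nulls.

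\section{Preliminaries}

\paragraph*{Databases and Rules}
We fix a schema $\Sch$, that is, a finite set of predicates of positive arity. A \emph{database} $D$ is a finite set of facts over $\Sch$, together with a finite set $\dom(D)$ of constants that includes all their arguments. We write $D[Z]$ for the restriction of $D$ to a set $Z$ of constants. A \emph{homomorphism} between databases may rename constants. \emph{Instances} may also use nulls and further predicates, and their \emph{terms} are the arguments of their facts. A homomorphism between instances is \emph{rigid} if it fixes all constants.

A \emph{rule} is a constant-free formula $\forall\vec x.(\mathit{body}\to\exists\vec y.\mathit{head})$, where body and head are conjunctions of atoms and all of $\vec x$ occur in the body. Its \emph{frontier} consists of the variables shared by body and head. It is a \emph{Datalog rule} if $\vec y$ is empty. A finite rule set $\Sigma$ \emph{accepts} $D$ if $\Sigma,D\models\Goal$, for a nullary predicate $\Goal$, and \emph{rejects} $D$ otherwise. It \emph{expresses} the class of accepted databases, which is closed under homomorphisms. We write $r\ge2$ for a bound on the arities in $\Sch$ and on the numbers of atoms and of variables in each rule.

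\paragraph*{The Skolem Chase}
A \emph{match} of a rule $\rho$ in an instance $I$ is a substitution that maps the body into $I$. Its \emph{output} is the instantiated head, where each existential variable $y$ becomes the Skolem term $f_{\rho,y}(\vec s)$ and $\vec s$ is the image of the frontier. Let $\Sk^0(D)=D$, let $\Sk^{i+1}(D)$ extend $\Sk^i(D)$ by the outputs of all its matches, and let $\Sk(D)=\bigcup_i\Sk^i(D)$. The following is standard.

\begin{fact}\label{f:sk}
(1) $\Sigma$ accepts $D$ iff $\Goal\in\Sk(D)$.
(2) A homomorphism $D\to D'$, applied to the constants inside terms, maps $\Sk^i(D)$ into $\Sk^i(D')$.
(3) Let $I$ arise from a database by adding outputs. If a Skolem term created by some output is a term of $I$, then this whole output lies in $I$.
\end{fact}

The \emph{width} of a term is the number of distinct constants in it. For $\ell\geq 1$, let $\Sk_{\le\ell}(D)$ be the least superset of $D$ that contains the output of each of its matches, provided that all terms of this output have width at most $\ell$.

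\paragraph*{Other Chase Variants}
A match is \emph{active} if it cannot be extended to map the head into the instance. The \emph{standard chase} applies active matches one at a time, in any fair order, using fresh nulls. It is \emph{Datalog-first} if it applies other rules only when no Datalog rule has an active match. The \emph{core chase} \cite{DNR08} works in rounds. Each round applies all active matches at once and then passes to a smallest subinstance that is the image of a rigid endomorphism. As in \cite{DNR08}, database constants are never merged.

The \emph{ancestors} of a term in a standard chase are defined inductively. A constant is its own ancestor, and a null inherits the ancestors of the frontier terms of the match that created it.

\begin{definition}
$\Sigma$ has a \emph{polynomial core (standard, Datalog-first) chase} if, on rejected databases with $N$ constants, all instances of all such chases have $N^{O(1)}$ terms. It has a \emph{polynomial narrow chase} if every rejected database with $N$ constants has some terminating standard chase with $N^{O(1)}$ terms in which every null has $N^{o(1)}$ ancestors.
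\end{definition}

These requirements are weak. They bound space rather than time, and they say nothing about accepted databases.

\paragraph*{Girth and Sparsity}
The \emph{girth} of a database is the girth of its incidence multigraph, which joins each fact to each of its arguments. A fact with $n$ arguments has \emph{weight} $n-1$. Let $w_D(Z)$ be the total weight of $D[Z]$, and let $w(D)=w_D(\dom(D))$. If $D$ has girth above $2g$ and $|Z|\le g$, then the incidence graph of $D[Z]$ is a forest, so $w_D(Z)\le|Z|$. For $0<\beta<1$, the \emph{predimension} is
\[
\delta_D(Z)=|Z|-\beta\,w_D(Z),\qquad \delta_D(Y/Z)=\delta_D(Y\cup Z)-\delta_D(Z).
\]
We abbreviate $\delta_D(\dom(D))$ by $\delta(D)$. The database $D$ is \emph{$\beta$-sparse} if $\delta_D(Z)\ge0$ for all $Z$. A set $Z$ is \emph{$\beta$-strong} in $D$ if $\delta_D(Y/Z)\ge0$ for all $Y$. Both properties persist when $\beta$ decreases. We often use submodularity:
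\begin{equation}\label{eq:sub}
\delta_D(Y/Z')\ge\delta_D(Y/Z)\qquad\text{if } Y\cap Z\subseteq Z'\subseteq Z.
\end{equation}
Indeed, both sides count the same constants, and every fact counted on the left is counted on the right. It follows that strongness is transitive: if $Z$ is strong in $D[Y]$ and $Y$ is strong in $D$, then $Z$ is strong in $D$.

\section{On Rule Sets with a Polynomial Chase}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{t:main}
Let $\Sigma$ have a polynomial core, standard, Datalog-first or narrow chase, and let $0<\beta_0<1$. There is a number $g$ such that, for every accepted database $A$ of girth above $2g$, there is an accepted $\beta_0$-sparse database with a homomorphism to $A$.
\end{theorem}

We first isolate what the four hypotheses have in common.

\begin{definition}
$\Sigma$ is \emph{compressible} if there is $c\ge1$ with the following property. For all $i$ and all $\eta>0$ there is $K$ such that every rejected database $D$ with at most $N$ constants, $N\geq1$, admits a rigid homomorphism
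\[
\Sk^i(D)\to\Sk_{\le KN^\eta}(D)
\]
whose image has at most $KN^c$ terms.
\end{definition}

\begin{lemma}\label{l:comp}
Under each hypothesis of Theorem~\ref{t:main}, $\Sigma$ is compressible.
\end{lemma}
\begin{proof}
The result $I$ of a narrow chase is a model, so $\Sk^i(D)$ maps rigidly into it. Sending each null to its Skolem term maps $I$ into $\Sk_{\le\ell}(D)$ with $\ell=N^{o(1)}$. The composition has a small image.

For the core chase, let $I_i$ be the instance after $i$ rounds. For the other two variants, let $I_0$ be the closure of $D$ under the Datalog rules. Obtain $I_{i+1}$ by going through the matches in $I_i$, applying those that are still active, and closing under the Datalog rules after each application. This is a fair Datalog-first chase, and hence a standard chase. If a chase stops, we repeat its last instance.

In all these cases there is a rigid homomorphism $I_i\to I_{i+1}$ under which no match of $I_i$ remains active. By induction, we get a rigid homomorphism $\Sk^i(D)\to I_i$ by sending new Skolem terms to witnesses. Conversely, each null created on the way from $I_i$ to $I_{i+1}$ comes from a match in $I_i$. Sending it to the corresponding Skolem term gives, by induction, a rigid homomorphism $I_i\to\Sk_{\le r^i}(D)$. Again we compose.
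\end{proof}

Theorem~\ref{t:main} thus follows from the next statement.

\begin{proposition}\label{p:main}
The conclusion of Theorem~\ref{t:main} holds for every compressible $\Sigma$.
\end{proposition}

Here is an overview of the proof. We replay a derivation of $\Goal$ from $A$, adding sparse auxiliary facts to $A$ as we go. We maintain that each derived fact follows from a \emph{cell}, a part of the database that touches only a bounded piece of $A$. One rule application joins several cells, so we must shrink the result. To do so, we hide the relevant database in a large random one and compress the chase there. The compressing map cannot tell the hidden copy from many others. Hence the images of the new terms reveal little about it, and the images of old terms reveal no more than before. Section~\ref{sec:lift} makes this precise, and Section~\ref{sec:shrink} turns it into new cells.

\section{Hiding a Database in a Random Lift}\label{sec:lift}

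Throughout this section, we fix $0<\beta'<\beta<1$, a number $\varepsilon>0$, and a $\beta$-sparse database $H$ with $\nu\ge1$ constants. Let $\beta''=(\beta+\beta')/2$ and $s=\beta-\beta''$. We write $\delta,\delta',\delta''$ for the predimensions with parameters $\beta,\beta',\beta''$. Let $\eta>0$ be sufficiently small in terms of $r$, $\nu$, $s$ and $\varepsilon$. We let $m\to\infty$ and put $t=\lfloor m^{2\eta}\rfloor$. The constants hidden in $O(\eta)$ depend only on $r$. An event is \emph{likely} if its probability tends to $1$.

The \emph{random lift} $G$ has domain $\dom(H)\times\{1,\dots,m\}$. For each fact $R(a_1,\dots,a_n)$ of $H$, it contains each fact $R((a_1,j_1),\dots,(a_n,j_n))$ independently with probability $m^{-\beta(n-1)}$. The projection is a homomorphism $G\to H$. A \emph{section} is a map $\tau$ with $\tau(a)\in\{a\}\times\{1,\dots,m\}$ for all $a\in\dom(H)$. We write $[\tau]$ for its range and call it a \emph{copy} in $G$ if $\tau(H)\subseteq G$.

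Let $\sigma$ be a uniformly random section, independent of $G$, and put $D=G\cup\sigma(H)$. Note that $D[[\sigma]]=\sigma(H)$. There are $m^\nu$ sections $\tau$, and each is a copy with probability $m^{-\beta w(H)}$. Conditioned on this event, $G$ is distributed as $G\cup\tau(H)$. Hence, for every set $\mathcal E$ of pairs,
\begin{equation}\label{eq:plant}
\Pr[(D,\sigma)\in\mathcal E]=m^{-\delta(H)}\;\mathbb E\,\bigl|\{\tau \text{ a copy in } G:(G,\tau)\in\mathcal E\}\bigr|.
\end{equation}

Call a database \emph{thin} if $\delta''(Y)\ge0$ whenever $|Y|\le t$.

\begin{lemma}\label{l:thin}
It is likely that $\delta''_D(Y/[\sigma])\ge0$ whenever $|Y|\le t$, and that $D$ is thin.
\end{lemma}
\begin{proof}
Fix $\sigma$. A violation consists of $y\le t$ constants outside $[\sigma]$ and a set of facts of positive weight over these constants and $[\sigma]$, none inside $[\sigma]$, of total weight $w>y/\beta''$. There are at most $(\nu m)^y m^{O(\eta)w}$ choices, and each is present with probability at most $m^{-\beta w}$. The expected number of violations is thus at most $\sum_{w\ge1}w\,(\nu m^{-s+O(\eta)})^w=o(1)$. Without violations, \eqref{eq:sub} and the sparsity of $H$ give $\delta''_D(Y)\ge\delta''_D(Y\cap[\sigma])+\delta''_D(Y/[\sigma])\ge0$.
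\end{proof}

A set $Z$ with $|Z|\le t$ is \emph{closed} if $\delta'(Y/Z)\ge0$ whenever $|Y\cup Z|\le t$. In a thin database, and for $|Y|\le t$, let $\cl(Y)$ minimise $\delta'$ among the supersets of $Y$ of size at most $t$, with ties broken by a fixed rule. Then $Z=\cl(Y)$ is closed. Thinness gives $|Z|(1-\beta'/\beta'')\le\delta'(Z)\le\delta'(Y)\le|Y|$, so
\begin{equation}\label{eq:cl}
|\cl(Y)|\le(\beta''/s)\,|Y|.
\end{equation}

A section $\tau$ is \emph{$\theta$-near} $Z$ if there is a set $E\supseteq Z\cup[\tau]$ with $|E|\le t$ such that $\delta'(E/Z')\le\theta$ for all $Z'$ with $Z\subseteq Z'\subseteq E$.

\begin{lemma}\label{l:near}
For fixed $\theta$, it is likely that, for every $Z$ with $|Z|\le t$, at most $m^{\theta+\varepsilon}$ sections are $\theta$-near $Z$ in $D$.
\end{lemma}
\begin{proof}
If $\theta<0$ there are none, as $Z'=E$ shows. Otherwise fix $\sigma$ and $Z$, let $X$ count these sections, and let $n=t^2$. Consider near sections $\tau_1,\dots,\tau_n$ with witnesses $E_1,\dots,E_n$. Put
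\[
\Omega_j=Z\cup[\sigma]\cup E_1\cup\dots\cup E_{j-1},\qquad Y_j=E_j\setminus\Omega_j,
\]
so that $|\Omega_{n+1}|\le m^{O(\eta)}$. Let $F_j$ consist of the facts of $D[E_j]$ that have positive weight and mention a constant of $Y_j$. If $|Y_j|=y$ and $F_j$ has weight $w$, then $y-\beta'w=\delta'(E_j/E_j\cap\Omega_j)\le\theta$. The sets $F_j$ are disjoint from each other and from $\sigma(H)$, so they are present independently.

We bound $\mathbb E X^n$ by the expected number of such sequences of triples $(\tau_j,Y_j,F_j)$. The earlier triples determine $\Omega_j$. Given $y$ and $w$, there are at most $(\nu m)^y$ choices for $Y_j$, then $m^{O(\eta)w}$ choices for $F_j$ and $m^{O(\eta)\nu}$ choices for $\tau_j$. The set $F_j$ is present with probability at most $m^{-\beta w}$. As $y\le\theta+\beta'w$, each index $j$ contributes a factor of at most
\[
\nu^\theta\, m^{\theta+O(\eta)\nu}\sum_{w\ge0}(\theta+w+1)\bigl(\nu m^{-2s+O(\eta)}\bigr)^w\le m^{\theta+\varepsilon/2}.
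\]
By Markov's inequality, $\Pr[X>m^{\theta+\varepsilon}]\le m^{-n\varepsilon/2}$. There are at most $(\nu m+1)^t$ sets $Z$, so a union bound completes the proof.
\end{proof}

The next lemma says that a set taken from a short list cannot reveal much about the hidden copy.

\begin{lemma}\label{l:info}
Suppose that each possible value $G_0$ of $G$ is assigned a family $\mathcal Z(G_0)$ of closed sets, and that $\mathbb E|\mathcal Z(G)|=O(m^a)$. Then it is likely that
\[
\delta'_D(E/Z)>\delta(H)-a-2\varepsilon
\]
for all $Z\in\mathcal Z(D)$ and all $E\supseteq Z\cup[\sigma]$ with $|E|\le t$.
\end{lemma}
\begin{proof}
Let $\theta=\delta(H)-a-2\varepsilon$. Suppose the inequality fails for $Z$ and $E$. As $Z$ is closed, $\delta'(E/Z')\le\delta'(E/Z)\le\theta$ for all $Z'$ between $Z$ and $E$. So $\sigma$ is $\theta$-near $Z$.

Let $\mathcal E$ contain $(G_0,\tau)$ if $G_0$ satisfies the conclusion of Lemma~\ref{l:near} and $\tau$ is $\theta$-near a member of $\mathcal Z(G_0)$. For each $G_0$ there are at most $|\mathcal Z(G_0)|\,m^{\theta+\varepsilon}$ such $\tau$. By \eqref{eq:plant}, $\Pr[(D,\sigma)\in\mathcal E]=O(m^{-\varepsilon})$, and Lemma~\ref{l:near} gives the claim.
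\end{proof}

The database $D$ is sparse only locally, and it contains the hidden facts. We therefore replace derivations in $D$ by derivations that use fresh constants.

\begin{lemma}\label{l:unravel}
Let $D$ be thin and $(\beta''/s)\,r\ell\le t/2$. Let $Z$ be closed with $|Z|\le t/2$, and let $\varphi\in\Sk_{\le\ell}(D)$ have all its constants in $Z$. Then there is a database $B$ with $Z\subseteq\dom(B)$ such that $B[Z]=D[Z]$, $Z$ is $\beta'$-strong in $B$, $\varphi\in\Sk(B)$, and some homomorphism $B\to D$ fixes $Z$ pointwise.
\end{lemma}
\begin{proof}
We use induction on the derivation of $\varphi$, for all $Z$ at once. If $\varphi\in D$, take $B=D[Z]$. Otherwise $\varphi$ is in the output of a match on earlier facts. This match involves at most $r\ell$ constants. Let $Y$ be their closure, so that $|Y|\le t/2$ by \eqref{eq:cl}.

Apply the induction hypothesis to $Y$ and each body fact, choosing databases that share only the constants of $Y$. Let $B'$ be their union with $D[Y]$. Then $B'[Y]=D[Y]$, the set $Y$ is strong in $B'$, and $\varphi\in\Sk(B')$.

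For $X\subseteq Y$, \eqref{eq:sub} and the closedness of $Z$ give $\delta'_D(X/Y\cap Z)\ge\delta'_D(X/Z)\ge0$. So $Y\cap Z$ is strong in $D[Y]$, and hence in $B'$. Rename all constants of $B'$ outside $Y\cap Z$ to fresh ones. This does not affect $\varphi$. The union of the result with $D[Z]$ is the required $B$.
\end{proof}

\section{Shrinking Derivations}\label{sec:shrink}

We now prove Proposition~\ref{p:main}. Let $\Sigma$ be compressible with exponent $c$. Choose $\beta_1$ with $\beta_0<\beta_1<1$, and put
\[
\gamma=1-\beta_1,\qquad \kappa=rc+1,\qquad k=\kappa/\gamma,\qquad g=\lceil rk+(\kappa+k)/\gamma\rceil .
\]
Fix an accepted database $A$ of girth above $2g$, and let $V=\dom(A)$.

\begin{definition}
A \emph{scaffold} is a pair $(P,\beta)$, where $\beta_0<\beta\le\beta_1$ and $P\supseteq A$ is a database in which $V$ is $\beta$-strong and which has a homomorphism to $A$ that fixes $V$ pointwise. For $X\subseteq\dom(P)$, let
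\[
d_P(X)=\min_{X\subseteq Y\subseteq\dom(P)}\delta_P(Y/V),\qquad \iota_P(X)=\delta_P(X)-d_P(X).
\]
A \emph{cell} is a set $X$ with $|X\cap V|\le g$ and $\iota_P(X)<\kappa$.
\end{definition}

One may read $\iota_P(X)$ as the amount of information that $X$ carries about $V$. Note that $P[V]=A$ and $d_P\ge0$. For $U\subseteq V$, let $P_U=(P\setminus A)\cup A[U]$, with domain $\dom(P)$.

\begin{lemma}\label{l:cell}
Let $(P,\beta)$ be a scaffold and $U\subseteq V$ with $|U|\le g$. For all $Y\subseteq\dom(P)$,
\[
\delta_{P_U}(Y)-d_P(Y)\ge\gamma\,|Y\cap V|.
\]
In particular, $P_U$ is $\beta$-sparse. If $X$ is a cell, then $|X\cap V|\le k$ and $P[X]$ is $\beta$-sparse.
\end{lemma}
\begin{proof}
By \eqref{eq:sub}, $\delta_{P_U}(Y)\ge\delta_{P_U}(Y\cap V)+\delta_P(Y/V)$. The first summand is $|Y\cap V|-\beta w_A(Y\cap U)$, which is at least $\gamma|Y\cap V|$ by the girth of $A$. The second is at least $d_P(Y)$. For a cell $X$, take $U=X\cap V$, so that $P[X]=P_U[X]$.
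\end{proof}

The following lemma places a small set of derived facts into one cell, while keeping the consequences of each old cell inside a single new cell.

\begin{lemma}\label{l:key}
Let $(P,\beta)$ be a scaffold, and let $U\subseteq V$ with $|U|\le g$ be such that $H=P_U$ is rejected. Let $O\subseteq\Sk(H)$ be a finite set with at most $r$ terms. Then there are a scaffold $(P',\beta')$ and a map $\pi$ on terms such that:
\begin{enumerate}
\item for each cell $X$ of $P$, there is a cell $X'$ of $P'$ with $\pi(\Sk(P[X]))\subseteq\Sk(P'[X'])$;
\item there is a cell $X'$ of $P'$ with $\pi(O)\subseteq\Sk(P'[X'])$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $i$ with $O\subseteq\Sk^i(H)$. We write $\delta',d',\iota'$ for values computed with a parameter $\beta'$. There are finitely many cells, and $\iota'$ is continuous in $\beta'$. So we can choose $0<\varepsilon<1/3$ and $\beta'$ with $\beta_0<\beta'<\beta$ such that
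\begin{equation}\label{eq:par}
(\beta-\beta')\,w(H)\le\varepsilon,\qquad \iota'_P(X)+3\varepsilon<\kappa\quad\text{for all cells $X$ of $(P,\beta)$.}
\end{equation}
By Lemma~\ref{l:cell}, Section~\ref{sec:lift} applies to $H$. We adopt its notation.

\medskip\noindent\emph{Compressing the lift.}
Every possible value $G_0$ of $G$ maps to $H$ and is therefore rejected. Fix a rigid homomorphism $h_{G_0}:\Sk^i(G_0)\to\Sk_{\le\ell}(G_0)$ whose image has $O(m^c)$ terms, where $\ell=O(m^\eta)$. For thin $G_0$ and a copy $\tau$ in $G_0$, we define the following closed sets.
\begin{itemize}
\item For a cell $X$, let $Z_X$ be the closure of $\tau(X)$ together with the constants of all $h_{G_0}(\tau(u))$, where $u$ ranges over the terms of $\Sk^i(H)$ whose constants lie in $X$.
\item Let $Z_O$ be the closure of the constants of all $h_{G_0}(\tau(u))$, where $u$ ranges over the terms of $O$.
\end{itemize}
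By \eqref{eq:cl}, each has size $O(m^\eta)$. For large $m$, their union with $[\tau]$ thus has size at most $t/2$, and the condition on $\ell$ in Lemma~\ref{l:unravel} holds.

Given $G_0$, the set $Z_X$ depends only on the restriction of $\tau$ to $X$. This restriction is a copy of $H[X]$, and the expected number of such copies in $G$ is $m^{\delta_H(X)}$. The set $Z_O$ depends only on at most $r$ terms in the image of $h_{G_0}$. So Lemma~\ref{l:info} applies to the family of all $Z_X$ with $a=\delta_H(X)$, and to the family of all $Z_O$ with $a=rc$. Here the families are empty if $G_0$ is not thin.

Fix a large $m$ and an outcome $(D,\sigma)$ that satisfies Lemma~\ref{l:thin} and these finitely many instances of Lemma~\ref{l:info}. Identify each $b\in\dom(P)$ with $\sigma(b)$, so that $D[\dom(P)]=H$. From now on, $h=h_D$, and the sets $Z_X,Z_O$ are those of $(D,\sigma)$.

\medskip\noindent\emph{The new scaffold.}
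Let $Z^*$ be the union of $\dom(P)$, $Z_O$ and all $Z_X$. Start with $D[Z^*]\cup A$. For each of the sets $Z=Z_X$ or $Z=Z_O$, and each fact $\varphi\in h(\Sk^i(H))$ whose constants lie in $Z$, add a database given by Lemma~\ref{l:unravel}, using fresh constants outside $Z$. We call these databases the \emph{pieces} of $Z$, and let $Z^+$ consist of $Z$ and their fresh constants. Let $P'$ be the result.

We have $P'[\dom(P)]=P$. With parameter $\beta'$, the set $V$ is strong in $P$, the set $\dom(P)$ is strong in $P'[Z^*]$ by Lemma~\ref{l:thin}, and $Z^*$ is strong in $P'$ by Lemma~\ref{l:unravel}. So $V$ is strong in $P'$. The homomorphisms from the pieces to $D$, followed by $D\to H\to A$, combine to a homomorphism $P'\to A$ that fixes $V$. Thus $(P',\beta')$ is a scaffold.

\medskip\noindent\emph{The map.}
Let $\pi$ fix all constants. Put $\pi(u)=h(u)$ for the terms $u$ of $\Sk^i(H)$, and $\pi(f(\vec u))=f(\pi(\vec u))$ for all other Skolem terms. The pieces of $Z_O$ ensure that $\pi(O)\subseteq\Sk(P'[Z_O^+])$.

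We show $\pi(\Sk(P[X]))\subseteq\Sk(P'[Z_X^+])$ by induction on the derivation. The facts of $P[X]$ are fixed by $\pi$, and $X\subseteq Z_X$. Consider the output of a match. If it creates no Skolem term that is a term of $\Sk^i(H)$, then its image is the output of the image match, and the induction hypothesis applies. Otherwise the whole output lies in $\Sk^i(H)$ by Fact~\ref{f:sk}(3). Its constants lie in $X$, so its image consists of facts of $h(\Sk^i(H))$ with constants in $Z_X$. These are derived from the pieces of $Z_X$.

\medskip\noindent\emph{The sets $Z^+$ are cells.}
Consider $Z=Z_X$ with $a=\delta_H(X)$, or $Z=Z_O$ with $X=\emptyset$ and $a=rc$. Let
\[
e=\min\{\delta'_D(E/\dom(P)): Z\cup\dom(P)\subseteq E\subseteq Z^*\},\qquad b=\delta'_{P'}(Z^+/Z).
\]
A minimising $E$ satisfies $\delta'_D(E)=\delta'(H)+e$. So Lemma~\ref{l:info} and \eqref{eq:par} give
\begin{equation}\label{eq:a}
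\delta'_D(Z)-e<a+3\varepsilon .
\end{equation}
For any $Y$ with $Z^+\subseteq Y\subseteq\dom(P')$, two applications of \eqref{eq:sub} in $P'$ give
\begin{align*}
\delta'(Y/V)&\ge\delta'(Y\cap\dom(P)/V)+\delta'(Y\cap Z^*/\dom(P))+\delta'(Y/Z^*)\\
&\ge d'_P(X)+e+b .
\end{align*}
For the last summand, note that the pieces of $Z$ lie inside $Y$ and contribute $b$, while every other piece contributes at least $0$. Hence $d'_{P'}(Z^+)\ge d'_P(X)+e+b$. Since $P'_U[Z]=D[Z]$, we also have $\delta'_{P'_U}(Z^+)=\delta'_D(Z)+b$. With \eqref{eq:a}, this yields
\[
\Delta:=\delta'_{P'_U}(Z^+)-d'_{P'}(Z^+)<a-d'_P(X)+3\varepsilon .
\]

Let $w_0$ be the weight of $A[X\cap V]\setminus A[U]$. By the girth of $A$ and Lemma~\ref{l:cell}, $w_0\le|X\cap V|\le k$. We claim that $\Delta<\kappa+\beta'w_0$. For $Z=Z_O$, this holds because $rc+3\varepsilon<\kappa$. For $Z=Z_X$, we have $a\le\delta'_H(X)=\delta'_P(X)+\beta'w_0$, and \eqref{eq:par} applies.

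Lemma~\ref{l:cell}, applied to $P'$, now gives $|Z^+\cap V|\le(\kappa+k)/\gamma\le g$. Finally, the facts counted by $w_0$ lie in $P'[Z^+]$ but not in $P'_U$. Hence $\iota'_{P'}(Z^+)\le\Delta-\beta'w_0<\kappa$.
\end{proof}

\paragraph{Proving Proposition~\ref{p:main}}
Choose $A=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_n$ with $\Goal\in W_n$, where each step adds the output of one match. For each $j$, we either find the required database or construct a scaffold $(P,\beta)$ and a map $f$ on the terms of $W_j$ with the following property: each fact of $f(W_j)$ lies in $\Sk(P[X])$ for some cell $X$.

For $j=0$, take $(A,\beta_1)$ and the identity. The constants of any one fact form a cell, since $r\le g$ and $r<\kappa$.

For the step, $f$ maps the at most $r$ body facts of the next match into the chases of cells $X_1,\dots,X_r$. Let $U=V\cap(X_1\cup\dots\cup X_r)$. By Lemma~\ref{l:cell}, $|U|\le rk\le g$, and $H=P_U$ is $\beta$-sparse. It maps to $A$, so we are done if it is accepted. Assume that it is rejected.

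As $H$ contains each of $P[X_1],\dots,P[X_r]$, the image of the match is a match in $\Sk(H)$. Let $O$ be its output. By Fact~\ref{f:sk}(3), the Skolem terms created in the step to $W_{j+1}$ are new. So $f$ extends to a map that sends the output of this step onto $O$. Lemma~\ref{l:key} supplies the next scaffold, and $\pi\circ f$ is the next map.

For $j=n$, we obtain a cell $X$ with $\Goal\in\Sk(P[X])$. The database $P[X]$ is accepted, maps to $A$, and is $\beta_0$-sparse by Lemma~\ref{l:cell}.\qed

\section{Limitations of the Polynomial Chase}

Let $\mathfrak T$ be the following query over one ternary predicate $E$. It contains $D$ if there is a non-empty set $Z$ of constants such that each $u\in Z$ has a fact $E(u,v,w)$ with $v,w\in Z$. Equivalently, the infinite binary tree maps into $D$. The query is closed under homomorphisms. It is decided by repeatedly deleting constants that are not the first argument of a fact, together with the facts that mention them. With one counter per constant, this takes linear time on a RAM.

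For a prime $p$, let $\mathfrak L_p$ be the query over ternary predicates $R_0,R_1$ that contains the unsolvable systems of equations, where $R_b(x,y,z)$ stands for $x+y+z\equiv b\pmod p$.

\begin{theorem}\label{t:lower}
Let $\Sigma$ be a rule set that
\begin{enumerate}
\item expresses $\mathfrak T$, or
\item expresses $\mathfrak L_p$ for some prime $p$, or
\item for some $q\ge3$, accepts all graphs that are not $q$-colourable and rejects all $3$-colourable ones.
\end{enumerate}
Then $\Sigma$ is not compressible. Hence it has no polynomial core, standard, Datalog-first or narrow chase.
\end{theorem}
\begin{proof}
In each case we contradict Proposition~\ref{p:main} with $\beta_0=4/5$. Regular graphs of every degree and arbitrarily large girth exist \cite{ES63}.

(1) Orient a $4$-regular graph of large girth along Euler tours. Let $A$ contain one fact $E(u,v,w)$ for each vertex $u$, where $v,w$ are its out-neighbours. Then $A\in\mathfrak T$. Contracting the edge between each fact and its first argument turns the incidence graph into the original graph, so $A$ has large girth. However, every member of $\mathfrak T$ has a non-empty set $Z$ with $w(Z)\ge2|Z|$, so none is $\beta_0$-sparse.

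(2) Take a cubic bipartite graph of large girth, such as the bipartite double cover of a cubic graph of large girth. Let $A$ have its edges as constants and one fact per vertex, listing the three incident edges. Use $R_1$ for one vertex and $R_0$ for all others. Summing the equations over each side of the bipartition shows that $A$ is unsolvable. Its incidence graph subdivides the graph, so it has large girth.

Let $B$ be $\beta_0$-sparse with a homomorphism to $A$. Each fact of $B$ has three distinct arguments. Any $n\ge1$ facts of $B$ mention at least $8n/5>3n/2$ constants, so some constant occurs in exactly one of them. We can solve the other $n-1$ equations by induction and then solve for this constant. So $B$ is solvable.

(3) We read databases over one binary predicate as graphs. Let $A$ be an orientation of a graph with large girth and chromatic number above $q$ \cite{Erd59}. Every non-empty subgraph of a loopless $\beta_0$-sparse graph has a vertex of degree at most $2$. Such a graph is $3$-colourable.
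\end{proof}

For a finite structure $T$ over $\Sch$, let $\mathrm{coCSP}(T)$ consist of the databases with no homomorphism to $T$. Datalog does not express $\mathfrak L_p$ \cite{FV98}, and the theorem of Barto and Kozik \cite{BK14} shows that this is the only obstacle. We use it in the following form (see \cite{BKW17,BOP18}).

\begin{fact}\label{f:bk}
If Datalog does not express $\mathrm{coCSP}(T)$, then there are a prime $p$, a number $n$, and conjunctive queries $\varphi_0,\varphi_1$ with equality and $3n$ free variables, such that the structure that they define on $T^n$ is homomorphically equivalent to $\mathbb Z_p$ with the relations $x+y+z=0$ and $x+y+z=1$.
\end{fact}

\begin{theorem}\label{t:csp}
For every finite structure $T$, the query $\mathrm{coCSP}(T)$ is expressed by a rule set with a polynomial core chase iff it is expressed in Datalog. The same holds for the standard, Datalog-first and narrow chase.
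\end{theorem}
\begin{proof}
Datalog creates no nulls, which gives one direction. For the other, suppose that a compressible $\Sigma$ expresses $\mathrm{coCSP}(T)$ and that Fact~\ref{f:bk} applies. We construct a compressible rule set for $\mathfrak L_p$, contradicting Theorem~\ref{t:lower}.

Given a system $D$ with $N$ constants, take $n$ fresh constants for each of them. Add a copy of $\varphi_b$ for each fact $R_b(x_1,x_2,x_3)$, and identify constants as the equality atoms require. The resulting database $\Gamma(D)$ has $O(N^3)$ constants, and it maps to $T$ iff $D$ is solvable.

We may assume that $\Sigma$ does not use $R_0$, $R_1$, $\mathtt{Var}$, $\mathtt{Tup}$ or $\mathtt{Eq}$. Let $\Sigma'$ extend $\Sigma$ by
\begin{align*}
R_b(x_1,x_2,x_3)&\to\mathtt{Var}(x_1)\wedge\mathtt{Var}(x_2)\wedge\mathtt{Var}(x_3),\\
\mathtt{Var}(x)&\to\exists\vec y.\,\mathtt{Tup}(x,\vec y),\\
R_b(x_1,x_2,x_3)\wedge\textstyle\bigwedge_{j}\mathtt{Tup}(x_j,\vec y_j)&\to\varphi_b(\vec y_1,\vec y_2,\vec y_3),
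\end{align*}
where $\mathtt{Eq}$ replaces equality in $\varphi_b$. Add Datalog rules that make $\mathtt{Eq}$ symmetric and transitive, and that exchange $\mathtt{Eq}$-related terms in atoms over $\Sch\cup\{\mathtt{Tup}\}$.

Let $C$ consist of $D$, $\Gamma(D)$, the evident facts for $\mathtt{Var}$ and $\mathtt{Tup}$, and $\mathtt{Eq}(u,u)$ for each $u$ that stems from an equality atom. For each $i$, the instance $C\cup\Sk^i(\Gamma(D))$ satisfies all the added rules; here chases of $\Gamma(D)$ use $\Sigma$, and chases of $D$ use $\Sigma'$. By induction on $i$, we get a homomorphism
\[
\Sk^i(D)\to C\cup\Sk^i(\Gamma(D))
\]
that fixes $\dom(D)$. Conversely, send each constant of $\Gamma(D)$ to the Skolem term of one of the constants identified in it. These terms have width at most $3$. By the rules for $\mathtt{Eq}$, this gives, for each $\ell\geq1$, a homomorphism
\[
C\cup\Sk_{\le\ell}(\Gamma(D))\to\Sk_{\le3\ell}(D)
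\]
that fixes $\dom(D)$. The two maps show that $\Sigma'$ accepts $D$ iff $\Sigma$ accepts $\Gamma(D)$, so $\Sigma'$ expresses $\mathfrak L_p$. Placing between them the compressing map for $\Gamma(D)$, with parameter $\eta/3$, shows that $\Sigma'$ is compressible with exponent $3c$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

We have shown that the expressive completeness of the terminating chase \cite{BCKRT21} has no counterpart for the polynomial core chase. Existential rules can express the linear-time query $\mathfrak T$, but their core chase cannot evaluate it in polynomial space. The blow-up already occurs after a constant number of rounds:

\begin{theorem}
For every rule set as in Theorem~\ref{t:lower} and every $c\geq1$, there is $i$ such that the largest number of terms after round $i$ of the core chase, over rejected databases with at most $N$ constants, is not $O(N^c)$.
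\end{theorem}
\begin{proof}
Otherwise the proof of Lemma~\ref{l:comp} shows that the rule set is compressible, since $K$ may depend on $i$.
\end{proof}

The results also bear on ontology-mediated querying. Boolean atomic queries under $\mathcal{ALC}$ ontologies are exactly the queries $\mathrm{coCSP}(T)$ over unary and binary predicates \cite{BCLW14}. By Theorem~\ref{t:csp}, such a query can be rewritten into existential rules with a polynomial core chase only if it can be rewritten into Datalog.

Three questions remain open. First, our bounds are superpolynomial, and we give no explicit rate. Second, the proof uses unordered databases, since a lift of an ordered database is not ordered. Third, we do not exclude that some rule set for $\mathfrak T$ or $\mathfrak L_p$ has small final universal models, or a short standard chase under one carefully chosen strategy. Theorem~\ref{t:lower} shows what such a chase would need: for some $\eta>0$ and infinitely many $N$, a single null with at least $N^\eta$ ancestors. Rules that model sets \cite{KMR19} do create such nulls, so this possibility calls for a different argument.

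\end{document}
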